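# A SHORT PROOF THAT TRAINING ONE-DIMENSIONAL GRAPH NEURAL NETWORKS IS NP-HARD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ganian, Rocton and Wietheger (2025) proved that training ReLU-activated one-dimensional graph neural networks is NP-hard under SUM, MEAN and SPECTRAL aggregation, for every $L_p$ error function with $p\in[0,1)$. We give a short, self-contained proof by reduction from 3-COLORING. The constructed graph is a disjoint union of copies of one tree, formed by three paths with a common endpoint, and a single argument covers all three aggregation functions. Since the error bound is zero, the proof also gives more: training is NP-hard on forests of maximum degree 3, and for every $L_p$ error function with $p\ge 0$.

## 1 INTRODUCTION

Training a graph neural network (GNN) means choosing weights and biases so that its outputs match given labels. For classical neural networks, this task is intractable even under severe restrictions (Blum & Rivest, 1988; Froese & Hertrich, 2023; Bertschinger et al., 2023). Ganian et al. (2025) showed that for GNNs it is NP-hard already when each vertex holds a single number and each layer has one weight and one bias. We know of no other proof of their theorem, and the purpose of this article is to give a much simpler one.

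MODEL AND FORMALIZATION. We use the node classification model of Ganian et al. (2025), which follows Kipf & Welling (2017). Every vertex of a graph starts with a given number, its *feature*. In each layer, a vertex aggregates the features in its closed neighborhood, applies an affine map shared by all vertices, and replaces a negative result by zero. The problem ReLU-GNNT asks whether these maps can be chosen so that the error on the labeled vertices is at most a given bound $t$. Formal definitions are in Section 2.

RESULTS AND TECHNICAL CONTRIBUTION. An error function is *honest* if it vanishes exactly when all labels are met (Bertschinger et al., 2023). We prove:

**Theorem 1.** *For each of* SUM, MEAN *and* SPECTRAL *aggregation and every honest error function, in particular $L_p$ for every $p\ge0$, 1-dimensional* ReLU-GNNT *is* NP-*hard. This holds even for $t=0$ on forests of maximum degree 3.*

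The case $p\in[0,1)$ gives the main theorem of Ganian et al. (2025). Their article leaves open both acyclic graphs and the $L_p$ errors with $p\geq 1$.

The original reduction assembles decision gadgets from waiting, selection and preservation parts, and joins them by clause, variable and integrity gadgets. It then pads the graph to make it 6-regular. Its analysis needs a weight normalization lemma and a case distinction on the sign of the last weight. Discrete choices are forced by pairs of conflicting labels, which is the reason for the restriction $p<1$.

Our proof needs none of these steps. We send a number $s$ along three paths, called *legs*, to a common center. Whatever the weights and biases, each leg delivers a function of $s$ with at most one convex breakpoint. The labels require the sum of the three functions to have a convex breakpoint in each of three intervals. Hence the legs must use different intervals, and these intervals serve as colors. Conversely, a telescoping choice of biases puts all breakpoints wherever a given coloring prescribes.

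Two ingredients come from Ganian et al. (2025). One is to follow a signal that advances by one edge per layer, while non-positive biases keep the features ahead of it at zero. The other is the shape of the function computed by a chain of ReLUs, which they use for an algorithm and which we reprove in Section 3. Forcing breakpoints by three non-collinear data points, and then counting them, is a technique used by Bertschinger et al. (2023) and Froese & Hertrich (2023). Reductions from coloring problems to training already appear in Blum & Rivest (1988). The only result we use without proof is that deciding whether a graph is 3-colorable is NP-hard (Garey et al., 1976).

## 2 PRELIMINARIES

Write $[n]=\{1,\dots,n\}$ and $x^+=\max(0,x)$. Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph with data $X\colon\mathcal V\to\mathbb R$, and let $N[v]$ be the closed neighborhood of $v$. A 1-dimensional ReLU-activated GNN of depth $d$, with real weights $w_1,\dots,w_d$ and biases $b_1,\dots,b_d$, computes the features

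$$H^{(0)}(v)=X(v),\qquad H^{(\ell)}(v)=\Big(w_\ell\sum_{u\in N[v]}a_{vu}\,H^{(\ell-1)}(u)+b_\ell\Big)^+\quad\text{for }\ell\in[d].$$

Here $a_{vu}$ is $1$ for SUM, $1/|N[v]|$ for MEAN, and $1/\sqrt{|N[v]|\,|N[u]|}$ for SPECTRAL aggregation. By induction on $\ell$, the computation is *local*: once the graph, weights and biases are fixed, $H^{(\ell)}(v)$ depends only on the data within distance $\ell$ of $v$.

Given labels $Y\colon\mathcal Y\to\mathbb R$ on a set $\mathcal Y\subseteq\mathcal V$, an error function assigns a non-negative number to the final features on $\mathcal Y$. The $L_p$ error is $\sum_{v\in\mathcal Y}|H^{(d)}(v)-Y(v)|^p$ for $p>0$, and the number of missed labels for $p=0$. All of these are honest.

---

1-dimensional ReLU-GNNT (for fixed aggregation and error functions)

**Input:** A graph $\mathcal G$, a depth $d$ in unary, data $X$, labels $Y$ on a vertex set $\mathcal Y$, and a bound $t$.

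**Question:** Do some $w_1,b_1,\dots,w_d,b_d\in\mathbb R$ achieve error at most $t$?

---

## 3 RELATION TO NEURAL NETWORK TRAINING

Each leg in our reduction will behave like a classical neural network with one neuron per layer. We first record what such a network can compute.

Call a continuous function $f\colon[0,6]\to\mathbb R$ a *ramp* if, for some $0\le x\le x'\le 6$, it is constant on $[0,x]$, affine on $[x,x']$ and constant on $[x',6]$. Every affine function is a ramp. Part (a) below is essentially contained in the proof of Proposition 7 of Ganian et al. (2025).

**Lemma 2.** *Let $f$ be a ramp.*

*(a) The functions $f^+$ and $wf+b$ are ramps for all $w,b\in\mathbb R$.*

*(b) The function $f$ is concave on at least two of the intervals $[0,2]$, $[2,4]$, $[4,6]$.*

*Proof.* (a) The claim is clear for $wf+b$. If $f$ does not change sign, then $f^+$ is $f$ or $0$. Otherwise $f$ has a unique zero $z\in(x,x')$, and $f^+$ is a ramp with $z$ in place of whichever of $x,x'$ has negative value under $f$.

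(b) The slopes of $f$ are $0,m,0$ from left to right, for some $m\in\mathbb R$. So the slope increases at no more than one point, and that point is interior to at most one of the three intervals. □

## 4 TRAINING ONE-DIMENSIONAL GNNS ON FORESTS IS NP-HARD

*Proof of Theorem 1.* We reduce from 3-COLORING. Extend each edge of the input graph to a triple by adding a fresh element, and number the vertices and fresh elements $1,\dots,n$. This gives a family $\mathcal T$ of 3-element subsets of $[n]$. The graph is 3-colorable if and only if there are colors $\theta_1,\dots,\theta_n\in\{1,3,5\}$ such that every $T\in\mathcal T$ receives all three colors. We call such a coloring *valid*.

**Construction.** Let $d=n+3$. For $T\in\mathcal T$ and $s\in[0,6]$, the *spider* $S(T,s)$ consists of three paths $v^i_{-1},v^i_0,\dots,v^i_d$, one *leg* for each $i\in T$. The legs share only their last vertex, the *center* $r=v^i_d$ (Fig. 1). The data are

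$$X(v^i_0)=s+5d^2-5(i+1)^2,\qquad X(v^i_1)=10i+5,$$

and $0$ elsewhere. Only the center is labeled, and its label is

$$y(s)=1+(s-1)^++(s-3)^++(s-5)^+.$$

The instance is the disjoint union of the spiders $S(T,s)$ over all $T\in\mathcal T$ and $s\in\{0,1,\dots,6\}$, with depth $d$ and $t=0$. It is a forest of maximum degree 3 and can be built in polynomial time. As the error function is honest, it suffices to show that all labels can be met if and only if a valid coloring exists.

```
index   -1   0   1   2         d-1   d

leg i    o---*---*---o-- ... ---o----.
leg j    o---*---*---o-- ... ---o----r    label y(s)
leg k    o---*---*---o-- ... ---o----'
```

Figure 1: The spider $S(\{i,j,k\},s)$. Only the starred vertices have nonzero data, and only those of index 0 involve $s$.

We omit the superscript $i$ when discussing a single leg. The vertices $v_0,\dots,v_{d-1}$ all have degree 2, so all coefficients $a_{vu}$ among them equal one number $\alpha>0$. Likewise, $\beta=a_{rv_{d-1}}>0$ is the same for all legs. This is all we need to know about the aggregation function. On each leg we follow the features

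$$h_\ell=H^{(\ell)}(v_\ell)\qquad(0\le\ell\le d-1).$$

**From an exact fit to a coloring.** Fix weights and biases that meet all labels. Fix $T\in\mathcal T$, and run the network on $S(T,s)$ for a real variable $s\in[0,6]$.

Each $v_k$ is at distance at least $k$ from the three vertices whose data involve $s$. By locality, $H^{(\ell)}(v_k)$ is independent of $s$ whenever $\ell<k$. Hence, for $\ell\in[d-1]$,

$$h_\ell(s)=\big(w_\ell\,\alpha\,h_{\ell-1}(s)+\gamma_\ell\big)^+$$

with $\gamma_\ell$ independent of $s$. In the same way,

$$H^{(d)}(r)=\Big(\gamma_T+\sum_{i\in T}f_i(s)\Big)^+,\qquad\text{where } f_i(s)=w_d\,\beta\,h^i_{d-1}(s) \tag{1}$$

and $\gamma_T$ is independent of $s$. Since $h_0$ is affine in $s$, repeated use of Lemma 2(a) shows that $f_i$ is a ramp.

Moreover, $f_i$ is the same function for every triple containing $i$. Indeed, all spiders have the same underlying tree, the legs of this tree are symmetric, and the nonzero data on the other two legs are at distance at least $d$ from $v^i_{d-1}$.

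By Lemma 2(b), we can therefore give each element $i$ a color $\theta_i\in\{1,3,5\}$ such that $f_i$ is concave on $[c-1,c+1]$ for both colors $c\ne\theta_i$. Elements in no triple are colored arbitrarily.

Suppose that a triple $T$ misses a color $c$. Then $F=\gamma_T+\sum_{i\in T}f_i$ is concave on $[c-1,c+1]$. All labels are positive and are met, so (1) gives $F(s)=y(s)$ for $s\in\{c-1,c,c+1\}$. But $y(c-1)+y(c+1)=2y(c)+1$, which contradicts concavity. The coloring is thus valid.

**From a coloring to an exact fit.** Let $\theta_1,\dots,\theta_n$ be a valid coloring. We make leg $i$ deliver $(s-\theta_i)^+$. Put $\theta_0=\theta_{n+1}=0$ and

$$C_0=0,\qquad C_\ell=10\ell+\theta_\ell-\theta_{\ell-1}\ \text{ for }\ell\in[d-2],\qquad C_{d-1}=5d^2.$$

Since $|C_\ell-10\ell|\le5$ for $\ell\le d-2$, this sequence is non-decreasing. Choose

$$w_\ell=1/\alpha,\quad b_\ell=C_{\ell-1}-C_\ell\le0\quad\text{for }\ell\in[d-1],\qquad w_d=1/\beta,\quad b_d=1.$$

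Consider a spider $S(T,s)$. Its data vanish at all indices $k\ge2$, and the biases before the last layer are non-positive. By induction on $\ell$, it follows that

$$H^{(\ell)}(v_k)=0\qquad\text{whenever }\ell+2\le k\le d. \tag{2}$$

Fix a leg $i$ and write $g_\ell=H^{(\ell)}(v_{\ell+1})$. By (2), the propagation rule reduces to

$$g_\ell=(g_{\ell-1}+b_\ell)^+\ \text{ for }\ell\in[d-2],\qquad h_\ell=(h_{\ell-1}+g_{\ell-1}+b_\ell)^+\ \text{ for }\ell\in[d-1].$$

As these biases are non-positive, the first recurrence gives $g_\ell=(10i+5-C_\ell)^+$. We have $C_i\le10i+5\le C_{i+1}$, so $g_\ell=0$ for $i<\ell\le d-2$, and the colors telescope in the sum

$$\sum_{\ell=0}^{d-2}g_\ell=\sum_{\ell=0}^{i}(10i+5-C_\ell)=5(i+1)^2-\theta_i.$$

Next, $h_0\ge5d^2-5(d-2)^2=20(d-1)\ge C_{d-2}$. The second recurrence therefore involves no truncation before layer $d-1$, and

$$h_{d-1}=\Big(h_0+\sum_{\ell=0}^{d-2}g_\ell-C_{d-1}\Big)^+=(s-\theta_i)^+.$$

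In layer $d-2$, the center has feature $0$ by (2), and each of its neighbors has feature $g_{d-2}=0$. Hence $H^{(d-1)}(r)=0$. Since $T$ receives all three colors,

$$H^{(d)}(r)=1+\sum_{i\in T}(s-\theta_i)^+=y(s).$$

All labels are met. □

## 5 CONCLUDING REMARKS

Because $t=0$, Theorem 1 also rules out approximating the minimum training error within any multiplicative factor in polynomial time, unless $\mathrm P=\mathrm{NP}$. Our labels lie in $\{1,2,3,5,7,10\}$ and our data are non-negative integers of magnitude $\mathcal O(n^2)$, so the hardness is strong. The original construction is more economical in this respect, as its data lie in $\{0,1\}$.

Ganian et al. (2025) show that exact 1-dimensional training takes polynomial time if the graph is edgeless or the activation is linear. By Theorem 1, with ReLU activation it is already hard on disjoint copies of a tree with one branching vertex. Does it remain hard on disjoint unions of paths? Their question of whether 1-dimensional ReLU-GNNT belongs to NP is also not settled by our proof.
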